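\documentclass[times,sort&compress,3p]{elsarticle}
\usepackage{amsmath,amsfonts,amssymb,amsthm,bm}
\usepackage[colorlinks,citecolor=blue,urlcolor=blue]{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{remark}{Remark}
\newtheorem{assumption}{Assumption}

\newcommand{\subhead}[1]{\medskip\noindent\textbf{#1}}
\newcommand{\bx}{\bm{x}}
\newcommand{\bz}{\bm{z}}
\newcommand{\bM}{\bm{M}}
\newcommand{\bW}{\bm{W}}
\newcommand{\bSig}{\bm{\Sigma}}
\newcommand{\tr}{\mathrm{tr}}
\newcommand{\E}{\mathrm{E}}
\newcommand{\bbP}{\mathrm{Pr}}
\newcommand{\dto}{\stackrel{d}{\longrightarrow}}
\newcommand{\pto}{\stackrel{P}{\longrightarrow}}

\begin{document}

\begin{frontmatter}

\title{A short proof of joint asymptotic normality for white noise $U$-statistics in high dimensions}
\author{Claude}
\date{Autonomous unpublished manuscript}

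\begin{abstract}
Xu recently introduced a family of $U$-statistics, indexed by an even order $a$, for testing high-dimensional white noise, and showed that its members are asymptotically normal and independent. That proof uses a calculus of free variables for the time indices and a spanning-tree bound on multigraphs for the coordinates. We give a short proof that needs neither. Every summand is a product of two independent variables with bounded fourth moments, so H\"older's inequality disposes of all terms whose time points are not matched in pairs. Each remaining error term is the square of a sum over four coordinates, which a single quadratic form controls. The argument also removes the assumption on third moments and yields a rate of convergence. In the linear model with bounded fourth moments, it requires of the covariance matrix only that $\|\bSig_0\|_2=o(\|\bSig_0\|_{\ell_a})$.
\end{abstract}

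\end{frontmatter}


\section{Introduction}\label{sec:intro}

Whether a multivariate series is white noise is among the first questions asked of data or of residuals, and it often has to be answered when the dimension $p$ is as large as the length $T$. Given centered observations $\bx_1,\ldots,\bx_T\in\mathbb{R}^p$ with common covariance matrix $\bSig_0=(\sigma_{ij})$, the null hypothesis is
\[
H_0:\ \bx_1,\ldots,\bx_T\ \mbox{are independent}.
\]

Many high-dimensional tests of $H_0$ apply a norm to the sample autocovariances or autocorrelations at lags $1,\ldots,q$. Chang et al.~\cite{CYZ} use the maximum, Li et al.~\cite{LLYY} use the sum of squares, and Feng et al.~\cite{FLM} combine the two. Xu~\cite{Xu} covered the range between these choices with a $U$-statistic $U_q(a)$ for each even order $a$. The main theorem of that paper, \cite[Theorem~1]{Xu}, states that under $H_0$ finitely many of these statistics, once standardized, converge jointly to independent standard normal variables, however $p$ and $T$ tend to infinity.

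Neighbouring limit theorems are of two kinds. For i.i.d.\ samples, He et al.~\cite{He} and Zhang et al.~\cite{ZWS} prove asymptotic independence of $\ell_a$-type $U$-statistics under mixing or cumulant conditions on the coordinates. For lagged products, Feng et al.~\cite{FLM} and Chang et al.~\cite{CHLL} prove asymptotic normality of statistics of order two. To our knowledge, the only proof for lagged products of all even orders is Xu's. It expands the conditions of the martingale central limit theorem into sums over eight coordinates and counts the time indices by a calculus of free variables. The coordinate sums are bounded through spanning trees and diameter paths of multigraphs, and the leading term is isolated among five profiles of connected components.

We give a shorter proof, based on three simplifications. First, we sum over the coordinates \emph{before} taking expectations. A summand of $U_q(a)$ then becomes a product of two independent scalars with bounded fourth moments, and H\"older's inequality replaces the general multigraph bound. Second, we work with the sum of squared martingale increments. One expansion then verifies both conditions of the limit theorem, and its leading term is at most one by normalization, so it need not be evaluated. Third, the coordinates reappear only when all time points are matched in pairs. The sum over eight coordinates is then the square of a sum over four, and one line bounds it.

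Several ingredients come from earlier work. From \cite{Xu} we keep the Cram\'er--Wold reduction to a martingale and the orthogonality of the summands. We also keep the observation that a third covariance factor linking two given ones creates a chain, which a power of the entry-wise absolute value of $\bSig_0$ controls. For $a=2$ our factorization is the product of inner products used in \cite{FLM,CHLL}, and our fourth-moment bound appears as an assumption in \cite{CHLL}. Singling out the quadruples of index sets that cover every point exactly twice is a device of de~Jong~\cite{dJ}; see also \cite{DP}. We use no result of these papers: the proof of the main theorem quotes only the martingale central limit theorem and the Cram\'er--Wold device.

Section~\ref{sec:setup} defines and factorizes the statistic. Section~\ref{sec:main} states the theorem and two by-products, Section~\ref{sec:proofs} contains the proofs, and Section~\ref{sec:conc} gives closing comments.


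\section{Basic Setup and Statistic}\label{sec:setup}

\subsection{Notation and conventions}

The maximal lag $q\ge1$ and the distinct positive even orders $a_1,\ldots,a_m$ are fixed, and $T\ge(q+1)\max_r a_r$. We write $\|\cdot\|_2$ for the spectral norm and $\bm{1}$ for the vector of ones. For even $a$, put
\[
\bW=\bigl(|\sigma_{ij}|\bigr)_{1\le i,j\le p},\qquad
s_a=\|\bSig_0\|_{\ell_a}^{a}=\sum_{i,j=1}^{p}\sigma_{ij}^{a}.
\]
The letter $C$ and the constants in $O(\cdot)$ depend only on $q$, the orders and the constants in the assumptions. Zeroth powers and empty products equal one.

\subsection{The test statistic}

Let $\mathcal{C}_q(T,a)$ consist of the $a$-element subsets of $\{q+1,\ldots,T\}$ in which any two elements differ by more than $q$. There are $N_q(T,a)=\binom{T-aq}{a}\ge T^a/C$ of them. The statistic of \cite{Xu} and its scale are
\[
U_q(a)=\frac{1}{N_q(T,a)}\sum_{S\in\mathcal{C}_q(T,a)}\sum_{\tau=1}^{q}\sum_{i,j=1}^{p}\prod_{t\in S}x_{i,t}\,x_{j,t-\tau},
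\qquad
\sigma(a)=\sqrt{\frac{q}{N_q(T,a)}}\;s_a .
\]

\subsection{Factorization of the summands}

An \emph{index} of order $|\alpha|=a$ is an element $\alpha=(S,\tau)$ of $\mathcal{C}_q(T,a)\times\{1,\ldots,q\}$. The sums over $i$ and $j$ in $U_q(a)$ separate, so that
\begin{equation}\label{eq:factor}
\frac{U_q(a)}{\sigma(a)}=\frac{1}{\sqrt{qN_q(T,a)}}\sum_{|\alpha|=a}\xi_\alpha,
\qquad
\xi_\alpha=Y_S\,Y_{S-\tau},
\qquad
Y_S=\frac{1}{\sqrt{s_a}}\sum_{i=1}^{p}\prod_{t\in S}x_{i,t}.
\end{equation}
Call the sets $\{t-\tau,t\}$, $t\in S$, the \emph{lag pairs} of $\alpha$, and call their union the \emph{support} of $\alpha$. If $S=\{t_1<\cdots<t_a\}$, the spacing condition gives
\[
t_1-\tau<t_1<t_2-\tau<t_2<\cdots<t_a-\tau<t_a .
\]
Hence the lag pairs of an index are disjoint, the support determines the index, and $\xi_\alpha$ is linear in $\bx_t$ for each $t$ in the support.


\section{Main Results}\label{sec:main}

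\subsection{The joint limit under the null hypothesis}

\begin{assumption}\label{asm:1}
The vectors $\bx_1,\ldots,\bx_T$ are independent, with mean zero, covariance matrix $\bSig_0$ and finite fourth moments.
\end{assumption}

\begin{assumption}\label{asm:2}
There is a constant $\kappa$ such that, for all $t$ and all $i,j,k,l$,
\[
\left|\E(x_{i,t}x_{j,t}x_{k,t}x_{l,t})\right|
\le\kappa\left(|\sigma_{ij}\sigma_{kl}|+|\sigma_{ik}\sigma_{jl}|+|\sigma_{il}\sigma_{jk}|\right).
\]
\end{assumption}

\begin{assumption}\label{asm:3}
There are constants $c_0,C_0>0$ such that $\|\bW\|_2\le C_0$ and at least $c_0p$ entries of $\bW$ are $c_0$ or larger. In particular, $|\sigma_{ij}|\le C_0$ for all $i,j$, and $s_a\ge c_0^{a+1}p$.
\end{assumption}

\begin{remark}\label{rem:asm}
Theorem~1 of \cite{Xu} assumes all of the above. It assumes in addition that the third moments of $\bx_t$ vanish and that $\bx_t=\bSig_0^{1/2}\bz_t$ for vectors $\bz_t$ with independent components. The following statement therefore contains it.
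\end{remark}

\begin{theorem}[Joint asymptotic normality]\label{thm:1}
Let Assumptions~\ref{asm:1}--\ref{asm:3} hold. As $\min(T,p)\to\infty$,
\[
\left[\frac{U_q(a_1)}{\sigma(a_1)},\ \ldots,\ \frac{U_q(a_m)}{\sigma(a_m)}\right]^{\top}\dto N(\bm{0},\bm{I}_m).
\]
\end{theorem}

\subsection{By-products of the proof}

The results of this subsection are not needed for Theorem~\ref{thm:1}. The first gives a rate of convergence. It also recovers \cite[Theorem~2]{Xu}, in ratio form, for the estimator
\[
\hat\sigma(a)=\sqrt{q}\,N_q(T,a)^{-3/2}\sum_{S\in\mathcal{C}_q(T,a)}\sum_{i,j=1}^{p}\prod_{t\in S}x_{i,t}x_{j,t}.
\]

\begin{corollary}[Rate and studentization]\label{cor:1}
Let Assumptions~\ref{asm:1}--\ref{asm:3} hold, and let $\Phi$ be the standard normal distribution function. For every unit vector $(\theta_1,\ldots,\theta_m)$,
\[
\sup_{y\in\mathbb{R}}\left|\bbP\left\{\sum_{r=1}^{m}\theta_r\frac{U_q(a_r)}{\sigma(a_r)}\le y\right\}-\Phi(y)\right|
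\le C\left(T^{-1}+p^{-2}\right)^{1/5}.
\]
Moreover $\E\{\hat\sigma(a_r)/\sigma(a_r)-1\}^2\le CT^{-1}$, so $\hat\sigma(a_r)$ may replace $\sigma(a_r)$ in Theorem~\ref{thm:1}.
\end{corollary}

In the linear model, Assumption~\ref{asm:2} can be dropped and Assumption~\ref{asm:3} weakened.

\begin{theorem}[The linear model]\label{thm:2}
Let $\bx_t=\bSig_0^{1/2}\bz_t$ with $\bSig_0\ne\bm{0}$, where the variables $z_{it}$ are independent, $\E z_{it}=0$, $\E z_{it}^2=1$ and $\E z_{it}^4\le\nu$ for a constant $\nu\ge3$. If $T\to\infty$ and
\[
\delta=\max_{1\le r\le m}\frac{\|\bSig_0\|_2^{a_r}}{s_{a_r}}\to0,
\]
then the conclusions of Theorem~\ref{thm:1} and Corollary~\ref{cor:1} hold, with $\delta^2$ in place of $p^{-2}$.
\end{theorem}

\begin{remark}
If $\|\bSig_0\|_2=O(1)$ and the variances $\sigma_{ii}$ are bounded away from zero, then $\delta=O(p^{-1})$. Thus the spectral condition used in \cite{LLYY} at order two, which involves no absolute values, suffices at every even order.
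\end{remark}


\section{Technical Proofs}\label{sec:proofs}

We use the martingale central limit theorem of McLeish~\cite[Theorem~2.3]{McL}. It states that a martingale difference array $\{D_h\}$ satisfies $\sum_hD_h\dto N(0,1)$ if $\sum_hD_h^2\pto1$ and $\max_h|D_h|$ is bounded in $L^2$ and tends to zero in probability. Both conditions on the maximum follow from $\sum_h\E D_h^4\to0$.

\begin{proof}[Proof of Theorem~\ref{thm:1}]
We start with two properties of the summands. Let $S$ be a set of $a$ time points. Independence over time gives $\E Y_S^2=1$. Together with Assumption~\ref{asm:2} and the inequality $(x+y+z)^a\le3^{a-1}(x^a+y^a+z^a)$, it also gives
\begin{equation}\label{eq:Y4}
\E Y_S^4=\frac{1}{s_a^{2}}\sum_{i,j,k,l=1}^{p}\ \prod_{t\in S}\E(x_{i,t}x_{j,t}x_{k,t}x_{l,t})
\le\frac{\kappa^a\,3^{a-1}\cdot3s_a^2}{s_a^2}=(3\kappa)^a .
\end{equation}
The two factors of $\xi_\alpha$ are independent, so $\E\xi_\alpha^2=1$ and $\E\xi_\alpha^4\le C$. By H\"older's inequality, any four indices satisfy
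\begin{equation}\label{eq:holder}
\E\left|\xi_{\alpha_1}\xi_{\alpha_2}\xi_{\alpha_3}\xi_{\alpha_4}\right|\le C .
\end{equation}
Next, a product of at most four summands has mean zero if some time $t$ lies in the support of exactly one factor, because the product is then linear in $\bx_t$. In particular the $\xi_\alpha$, of all orders together, are orthonormal.

Fix a unit vector $(\theta_1,\ldots,\theta_m)$. By \eqref{eq:factor},
\[
Z=\sum_{r=1}^{m}\theta_r\frac{U_q(a_r)}{\sigma(a_r)}=\sum_\alpha c_\alpha\xi_\alpha,
\qquad \sum_\alpha c_\alpha^2=1,\qquad |c_\alpha|\le CT^{-|\alpha|/2},
\]
where $\alpha$ runs over the indices of orders $a_1,\ldots,a_m$, and $c_\alpha=\theta_r\{qN_q(T,a_r)\}^{-1/2}$ if $|\alpha|=a_r$. Define
\[
D_h=\sum_{\alpha=(S,\tau):\ \max S=h}c_\alpha\xi_\alpha,\qquad V=\sum_{h=1}^{T}D_h^2 .
\]
Each $D_h$ is a function of $\bx_1,\ldots,\bx_h$ that is linear in $\bx_h$. So the $D_h$ are martingale differences with sum $Z$, and $\E V=1$ by orthonormality. We shall prove
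\begin{align}
\sum_{h=1}^{T}\E D_h^4&\le CT^{-1},\label{eq:A}\\
\E(V-1)^2=\E V^2-1&\le C\left(T^{-1}+p^{-2}\right).\label{eq:B}
\end{align}
McLeish's theorem then gives $Z\dto N(0,1)$, and the Cram\'er--Wold device finishes the proof.

Both bounds come from one expansion. Writing $\alpha_u=(S_u,\tau_u)$ for $u=1,\ldots,4$, we have
\begin{equation}\label{eq:expand}
\E V^2=\sum_{\substack{\alpha_1,\ldots,\alpha_4:\\ \max S_1=\max S_2,\ \max S_3=\max S_4}}
c_{\alpha_1}c_{\alpha_2}c_{\alpha_3}c_{\alpha_4}\,
\E\left(\xi_{\alpha_1}\xi_{\alpha_2}\xi_{\alpha_3}\xi_{\alpha_4}\right),
\end{equation}
and $\sum_h\E D_h^4$ is the part of this sum in which all four maxima agree.

\subhead{Proof of \eqref{eq:A}.}
A quadruple of indices has $n=|\alpha_1|+\cdots+|\alpha_4|$ lag pairs, counted with multiplicity; $n$ is even and at most $4\max_r a_r$. Put two of these pairs in the same \emph{cluster} if a chain of intersecting pairs joins them. A cluster has diameter at most $nq$. Once the earliest time of every cluster is chosen, only $O(1)$ quadruples are possible. Hence there are $O(T^k)$ quadruples with $k$ clusters, and
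\begin{equation}\label{eq:count}
\sum_{n\text{ pairs},\ k\text{ clusters}}\left|c_{\alpha_1}c_{\alpha_2}c_{\alpha_3}c_{\alpha_4}\right|\le CT^{\,k-n/2}.
\end{equation}

Call a quadruple \emph{matched} if each of its clusters consists of two copies of one lag pair. In a non-zero term of \eqref{eq:expand}, no time point is covered exactly once. Every cluster therefore contains at least two pairs, and if it contains only two, they coincide. So a non-zero unmatched term has a cluster of three or more pairs, which forces $k<n/2$, that is, $k\le n/2-1$. By \eqref{eq:holder} and \eqref{eq:count},
\begin{equation}\label{eq:unmatched}
\sum_{\text{unmatched}}\left|c_{\alpha_1}c_{\alpha_2}c_{\alpha_3}c_{\alpha_4}\,
\E\left(\xi_{\alpha_1}\xi_{\alpha_2}\xi_{\alpha_3}\xi_{\alpha_4}\right)\right|\le CT^{-1}.
\end{equation}
If all four maxima agree, four pairs share a point and the quadruple is unmatched. This proves \eqref{eq:A}.

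\subhead{Proof of \eqref{eq:B}.}
By \eqref{eq:unmatched}, only the matched terms of \eqref{eq:expand} remain. In such a term, each lag pair belongs to exactly two of $\alpha_1,\ldots,\alpha_4$, and different pairs are disjoint. Let $\gamma_{uv}$ be the number of pairs common to $\alpha_u$ and $\alpha_v$. The product $\prod_uY_{S_u}$ involves only the later point of each pair, and $\prod_uY_{S_u-\tau_u}$ only the earlier point. The two products are therefore independent. In the expectation of either one, a pair common to $\alpha_u$ and $\alpha_v$ contributes one factor $\sigma_{i_ui_v}$. Hence
\begin{equation}\label{eq:square}
\E\left(\xi_{\alpha_1}\xi_{\alpha_2}\xi_{\alpha_3}\xi_{\alpha_4}\right)=g^2,\qquad
g=\E\prod_{u=1}^{4}Y_{S_u}
=\left(\prod_{u=1}^{4}s_{|\alpha_u|}\right)^{-1/2}\sum_{i_1,\ldots,i_4=1}^{p}\ \prod_{u<v}\sigma_{i_ui_v}^{\gamma_{uv}} .
\end{equation}
The conditions on the maxima in \eqref{eq:expand} give $\gamma_{12}\ge1$ and $\gamma_{34}\ge1$. There are two cases.

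\smallskip\noindent\emph{Case (i): $\gamma_{13}=\gamma_{14}=\gamma_{23}=\gamma_{24}=0$.}
Then $\alpha_1=\alpha_2$, $\alpha_3=\alpha_4$ and $g=1$. These terms add up to at most $(\sum_\alpha c_\alpha^2)^2=1$.

\smallskip\noindent\emph{Case (ii): one of these four numbers is positive.}
By symmetry, say $\gamma_{23}\ge1$. In \eqref{eq:square}, keep one copy each of $\sigma_{i_1i_2}$, $\sigma_{i_2i_3}$ and $\sigma_{i_3i_4}$, and bound every other factor by $C_0$. Assumption~\ref{asm:3} gives
\begin{equation}\label{eq:g}
|g|\le\frac{C}{p^{2}}\sum_{i_1,\ldots,i_4=1}^{p}\left|\sigma_{i_1i_2}\sigma_{i_2i_3}\sigma_{i_3i_4}\right|
=\frac{C}{p^{2}}\,\bm{1}^{\top}\bW^3\bm{1}
\le\frac{C}{p}\,\|\bW\|_2^3=O(p^{-1}).
\end{equation}
By \eqref{eq:count} with $k=n/2$, these terms add up to $O(p^{-2})$.

\smallskip
Altogether $\E V^2\le1+CT^{-1}+Cp^{-2}$, which is \eqref{eq:B}.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:1}]
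Let $\widetilde V=\sum_h\E(D_h^2\mid\bx_1,\ldots,\bx_{h-1})$. For a martingale $Z=\sum_hD_h$ of variance one, the inequality of Heyde and Brown~\cite{HB} (see also \cite{Hae}) states that
\[
\sup_y\left|\bbP(Z\le y)-\Phi(y)\right|\le K\left\{\sum_h\E D_h^4+\E(\widetilde V-1)^2\right\}^{1/5},
\]
with an absolute constant $K$. Since $V-\widetilde V$ is a sum of martingale differences, $\E(V-\widetilde V)^2\le\sum_h\E D_h^4$. The first claim now follows from \eqref{eq:A} and \eqref{eq:B}.

For the second claim, $\hat\sigma(a)/\sigma(a)=N_q(T,a)^{-1}\sum_SY_S^2$ has mean one. The covariance of $Y_S^2$ and $Y_{S'}^2$ is bounded by \eqref{eq:Y4}, and it vanishes unless $S$ and $S'$ intersect. Only $O(T^{2a-1})$ choices of $(S,S')$ do, so the variance is $O(T^{-1})$. Slutsky's lemma gives the last assertion.
\end{proof}

Assumptions~\ref{asm:2} and~\ref{asm:3} entered the two proofs above only through \eqref{eq:Y4} and \eqref{eq:g}, and Theorem~\ref{thm:2} follows by replacing these two estimates. For the first we use the standard induction behind Bonami's inequality~\cite{Bon}; Shu and Zhu~\cite{SZ} apply such a moment comparison to the same multilinear forms in mean testing. For the second we use a contraction, in the spirit of Hall~\cite{Hall} and of Nualart and Peccati~\cite{NP}.

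\begin{proof}[Proof of Theorem~\ref{thm:2}]
It suffices to show that $\E Y_S^4\le\nu^{|S|}$ and that $|g|\le\delta$ in Case~(ii).

\subhead{Replacement for \eqref{eq:Y4}.}
For constants $b_i$, expanding the fourth power gives $\E(\sum_ib_iz_{it})^4\le\nu(\sum_ib_i^2)^2$. We claim that $\E F^4\le\nu^k(\E F^2)^2$ for every multilinear form $F$ in $k$ of the vectors $\bz_t$. This is trivial for $k=0$. For $k\ge1$, write $F=\sum_iz_{it}F_i$, with each $F_i$ multilinear in the other $k-1$ vectors. Conditioning on those vectors, and then using the Cauchy--Schwarz inequality and induction, we get
\[
\E F^4\le\nu\sum_{i,j}\E(F_i^2F_j^2)\le\nu^k\sum_{i,j}\E F_i^2\,\E F_j^2=\nu^k(\E F^2)^2 .
\]
Now take $F=Y_S$.

\subhead{Replacement for \eqref{eq:g}.}
In Case~(ii), every point of $S_1\cup\cdots\cup S_4$ lies in exactly two of the sets, and the symmetric differences $S_1\triangle S_2$ and $S_3\triangle S_4$ are the same non-empty set $\Delta$. Let $R$ and $R'$ be the conditional expectations of $Y_{S_1}Y_{S_2}$ and $Y_{S_3}Y_{S_4}$ given $\{\bx_t:t\in\Delta\}$. The sets $S_1\cap S_2$, $S_3\cap S_4$ and $\Delta$ are disjoint, so $g=\E(RR')$. By the Cauchy--Schwarz inequality and symmetry, it is enough to prove $\E R^2\le\delta$.

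Put $a=|S_1|$, $b=|S_2|$ and $k=|S_1\cap S_2|\ge1$. Since $\Delta\ne\emptyset$, we may assume $a>k$. We have
\[
R=\frac{1}{\sqrt{s_as_b}}\sum_{i,j=1}^{p}\sigma_{ij}^{k}\prod_{t\in S_1\setminus S_2}x_{i,t}\prod_{t\in S_2\setminus S_1}x_{j,t}.
\]
Let $\bM_\ell=(\sigma_{ij}^\ell)_{1\le i,j\le p}$. For $\ell\ge1$ this is a principal submatrix of the Kronecker power $\bSig_0^{\otimes\ell}$, so it is positive semidefinite with $\|\bM_\ell\|_2\le\|\bSig_0\|_2^\ell$. The matrix $\bM_0=\bm{1}\bm{1}^\top$ is positive semidefinite as well. Thus $\bM_k\bM_{a-k}\bM_k\preceq\|\bSig_0\|_2^{a}\bM_k$, and
\[
s_as_b\,\E R^2=\tr\left(\bM_k\bM_{a-k}\bM_k\bM_{b-k}\right)
\le\|\bSig_0\|_2^{a}\,\tr\left(\bM_k\bM_{b-k}\right)=\|\bSig_0\|_2^{a}\,s_b .
\]
Hence $\E R^2\le\|\bSig_0\|_2^a/s_a\le\delta$.
\end{proof}


\section{Conclusions}\label{sec:conc}

The joint normal limit of Xu's statistics rests on two facts about the scalars $Y_S$: the fourth-moment bound \eqref{eq:Y4} and the bound \eqref{eq:g} on a mixed moment. The first accounts for the error $T^{-1}$ and the second for the error $p^{-2}$. The two errors add, which explains why no relation between $p$ and $T$ is needed. To carry the theorem to another model of cross-sectional dependence, one has only to check these two estimates, as in Theorem~\ref{thm:2}.

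We have considered only the null distribution, and we do not claim that the exponent $1/5$ in Corollary~\ref{cor:1} is optimal. The tests themselves are unchanged; their power and finite-sample behaviour are studied in \cite{Xu}.


\end{document}
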